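\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Trel}{T_{\mathrm{rel}}}
\newcommand{\tint}{\tau_{\mathrm{int}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\atanh}{\operatorname{artanh}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}

\title{Swendsen-Wang Algorithm on the Ferromagnetic Ising Model:\\ Relaxation Bounds from Magnetization and Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the speed of the Swendsen-Wang algorithm for the zero-field ferromagnetic Ising model in terms of equilibrium fluctuations, on every $n$-vertex graph and at every temperature. We prove that the relaxation time is $O(M^{1/3})$, where $M^2$ is the variance of the total magnetization. Hence the relaxation time obeys the mean-field bound $O(n^{1/4})$ whenever the susceptibility is $O(\sqrt n)$. This covers all graphs up to and including the tree uniqueness threshold, and free boxes of $\mathbb{Z}^d$, $d\geq4$, up to and including criticality. For critical free boxes of side $L$ in dimensions two and three we obtain $O(L^{5/8})$ and $O(L^{5/6})$. We also prove a converse to the Li-Sokal bound. If the couplings sum to $O(n)$ and $c$ is the specific heat, then every observable with bounded normalized third absolute moment has integrated autocorrelation time $O((n+nc)^{1/4}\log n)$. Peres's conjecture that the worst-case mixing time is always $O(n^{1/4})$ is not settled here.
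\end{abstract}

\section{Introduction}

Cluster algorithms are the method of choice for simulating a ferromagnet near its phase transition. Their speed is understood precisely in the mean-field model, where the chain reduces to a low-dimensional recursion. In this paper we ask which features of that analysis survive on an arbitrary graph.

We study the ferromagnetic Ising model on a graph $G=(V,E)$ with $n\geq2$ vertices and couplings $J_e\geq0$. A configuration is a map $\sigma:V\to\{-1,1\}$, and the Gibbs distribution is
\[
\mu(\sigma)\propto e^{H(\sigma)},\qquad H(\sigma)=\sum_{\{x,y\}\in E}J_{xy}\sigma_x\sigma_y .
\]
The model at inverse temperature $\beta$ has $J_e=\beta$ for all $e$. Our bounds involve two static quantities,
\begin{equation}\label{eq:static}
M^2=\Var_\mu\Big(\sum_{x\in V}\sigma_x\Big),\qquad \cV=1+\sum_{e\in E}J_e+\Var_\mu(H).
\end{equation}
The susceptibility is $M^2/n$ and the specific heat is $\Var_\mu(H)/n$.

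The Swendsen-Wang (SW) algorithm \cite{SW} moves from $X_t$ to $X_{t+1}$ in two steps.
\begin{itemize}
\item \emph{Percolation step:} each edge $e$ whose endpoints agree in $X_t$ is declared open with probability $1-e^{-2J_e}$, independently. The components of the open edges are the \emph{clusters}.
\item \emph{Coloring step:} each cluster receives an independent uniform spin.
\end{itemize}
The chain is reversible for $\mu$ and has nonnegative eigenvalues. Its relaxation time $\Trel$ is the inverse of its spectral gap. For a nonconstant observable $f$ and $X_0\sim\mu$, the integrated autocorrelation time is
\[
\tint(f)=\frac12+\sum_{t\geq1}\frac{\Cov(f(X_0),f(X_t))}{\Var_\mu(f)}.
\]
It determines the statistical error of a long simulation.

On the complete graph, Long et al.\ \cite{LNNP} showed that the mixing time is $\Theta(n^{1/4})$ at the critical point and $O(\log n)$ at every other fixed temperature. Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV} gave the corresponding classification for the Potts model with $q\geq3$ colors. There the chain takes $\Theta(n^{1/3})$ steps at the uniqueness threshold, and $\exp(n^{\Omega(1)})$ steps on an interval beyond it. Peres conjectured that for the Ising model the complete graph is the worst case, so that the mixing time is always $O(n^{1/4})$; see \cite{GJ,CJMYZ}.

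For general graphs, Guo and Jerrum \cite{GJ} proved a polynomial bound with a large exponent; see \cite{FGZ} for recent progress on the related random-cluster dynamics. On bounded-degree graphs the mixing time is $O(\log n)$ strictly inside the tree uniqueness region \cite{BCC}, and also in the presence of an external field \cite{CJMYZ}. A lower bound at the uniqueness threshold appears in \cite{Miao}. For critical boxes in dimensions $2$ and $d\geq5$, polynomial bounds follow from those for the Glauber dynamics \cite{LuS,BD} by Ullrich's comparison \cite{Ullrich}. Such a comparison cannot show that SW is the faster of the two chains.

In the other direction, Li and Sokal \cite{LS} showed that, at fixed temperature and degree, the autocorrelation time is at least a constant times the specific heat. Simulations on critical lattices of side $L$ give autocorrelation times of order $L^z$, with $z\approx0.46$ for $d=3$ \cite{OS}. The value $z=1$ has been proposed for $d=4$ \cite{CB}.

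Our main result bounds the relaxation time by the size of the magnetization. Throughout, $C$ denotes an absolute constant whose value may change.

\begin{theorem}\label{thm:main}
For every graph and all couplings $J_e\geq0$, the SW algorithm satisfies $\Trel\leq CM^{1/3}$.
\end{theorem}

The exponent $1/3$ cannot be lowered (Remark~\ref{rem:tight}). The theorem has no analogue for $q\geq3$. In the lower part of the slow interval of \cite{GSV}, the susceptibility is bounded and yet the relaxation time is superpolynomial.

\begin{corollary}\label{cor:gap}
The relaxation time of the SW algorithm satisfies the following.
\begin{enumerate}
\item\label{it:chi} If the susceptibility is $O(\sqrt n)$, then $\Trel=O(n^{1/4})$. In particular, $\Trel\leq Cn^{1/4}$ if
\begin{enumerate}
\item[(a)] $G$ has maximum degree at most $\Delta$, where $\Delta\geq3$, and $J_e=\beta$ with $(\Delta-1)\tanh\beta\leq1$; or
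\item[(b)] the symmetric matrix $(J_{xy})$ has largest eigenvalue at most $1$.
\end{enumerate}
\item\label{it:box} On the box $\{1,\dots,L\}^d$ with free boundary and $\beta\leq\beta_c(d)$, we have $\Trel=O(L^{5/8})$ for $d=2$ and $\Trel=O_d(L^{(d+2)/6})$ for $d\geq3$. The latter is $O_d(n^{1/4})$ for $d\geq4$.
\item\label{it:all} In all cases, $\Trel\leq Cn^{1/3}$.
\end{enumerate}
\end{corollary}

The magnetization is large in an ordered phase and at a low-dimensional critical point. Our second result replaces it by the energy, and so reverses the Li-Sokal bound. Let $\kappa(f)=\|f-\E_\mu f\|_{L^3(\mu)}/\|f-\E_\mu f\|_{L^2(\mu)}$.

\begin{theorem}\label{thm:energy}
For every graph, all couplings $J_e\geq0$ and every nonconstant $f$,
\[
\tint(f)\leq C\,\kappa(f)^2\,\cV^{1/4}\log n .
\]
\end{theorem}

Thus, when $\sum_eJ_e=O(n)$, an observable with bounded $\kappa$ can have $\tint\gg n^{1/4}\log n$ only if the specific heat diverges.

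\begin{corollary}\label{cor:energy}
The following hold for all observables $f$ with $\kappa(f)=O(1)$.
\begin{enumerate}
\item On the torus $(\mathbb{Z}/L\mathbb{Z})^2$ at $\beta_c$, we have $\tint(f)=O(L^{1/2}\log^{5/4}L)$.
\item Let $G$ be any graph, let $\sum_eJ_e=O(n)$ and let $0<\varepsilon<1$. For all $s\in[1,2]$ outside a set of measure at most $\varepsilon$, the model with couplings $sJ_e$ has $\tint(f)=O((n/\varepsilon)^{1/4}\log n)$.
\end{enumerate}
\end{corollary}

These results fall short of Peres's conjecture in two ways. They reach the exponent $1/4$ only under the stated static hypotheses. They also concern relaxation in equilibrium, and the standard passage from $\Trel$ to the mixing time loses a factor $O(n+\sum_eJ_e)$.

In Section~\ref{sec:approach} we describe our approach and state the three lemmas on which it rests. Section~\ref{sec:ineq} lists the correlation inequalities that we use. The lemmas are proved in Sections~\ref{sec:flow} and~\ref{sec:round}. We then prove Theorem~\ref{thm:main} in Section~\ref{sec:mag}, Theorem~\ref{thm:energy} in Section~\ref{sec:energy}, and the corollaries in Section~\ref{sec:apps}.

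\section{Proof Approach}\label{sec:approach}

\subsection{Exploring the Clusters}

Draw $\sigma\sim\mu$. Regard each edge $\{x,y\}$ as an interval of length $J_{xy}$, and place on it an independent Poisson process of intensity $1+\sigma_x\sigma_y$. Declaring an edge open when it contains a point implements the percolation step. Let $\Pi$ be the partition of $V$ into clusters. Given all the points, the spins of the clusters are independent and uniform.

We reveal the clusters one at a time, looking at the points but never at the spins. Let $W$ be the set of vertices outside the completed clusters. Take the first vertex of $W$ as the root. While its cluster is being explored, we multiply all spins by the spin of the root, so that the root has spin $+1$.

The \emph{state} of the exploration is a pair $(A,h)$. Here $A\subseteq W$ is the part of the cluster found so far. For $x\in W\setminus A$, the number $h_x$ is the total unscanned length of the edges between $A$ and $x$. At each time $t$ we choose a vertex $x=x_t$ with $h_x>0$ and scan these edges at unit speed, so that $h_x$ decreases at rate $1$. If a point is found, then $x$ \emph{joins} $A$ and each remaining $h_y$ increases by $J_{xy}$. The cluster is complete when $h=0$. The choice of $x_t$ may depend on the past and on independent coins. The total duration is at most $\sum_eJ_e$.

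Let $\cF_t$ be the history up to time $t$. Scanning a length $\delta$ without finding a point has likelihood $e^{-(1+\sigma_x)\delta}$. Hence, given $\cF_t$, the spins on $W\setminus A$ form an Ising model on the induced subgraph with external field $h$. We write $\langle\cdot\rangle_h$ and $\Cov_h$ for expectation and covariance in this model, and set
\[
\rho=1+\langle\sigma_{x_t}\rangle_h,\qquad m=\sum_{x\in W\setminus A}\langle\sigma_x\rangle_h .
\]
The number $N_t$ of joins so far has rate $1+\sigma_{x_t}$ if the spins are known, and rate $\rho$ given only $\cF_t$. The quantity $m$ is the expected number of vertices that will still join the current cluster. For a predictable process $u$ we put
\[
\|u\|_k^k=\E\int|u|^k\rho\,dt=\E\sum_{\text{joins}}|u|^k .
\]

Let $F$ be a function of $\Pi$. Then $\E[F\mid\cF_t]$ depends only on the completed clusters and the state. Let $b$ be the amount by which it would change if $x_t$ joined at time $t$. We have
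\begin{equation}\label{eq:b}
d\,\E[F\mid\cF_t]=b\,(dN-\rho\,dt),\qquad \|b\|_2^2=\Var F .
\end{equation}

\subsection{Connection to the Swendsen-Wang Chain}

The transition operator of SW is $Pf=\E[\E[f\mid\Pi]\mid\sigma]$. It has the same nonzero eigenvalues as the operator $QF=\E[\E[F\mid\sigma]\mid\Pi]$. For $F$ of mean zero let
\[
\mathcal{R}(F)=\E\big[F\,(I-Q)^{-1}F\big],
\]
and in general let $\mathcal{R}(F)=\mathcal{R}(F-\E F)$. Then $\sqrt{\mathcal{R}}$ is a seminorm. If $\mathcal{R}(F)\leq\tau\Var F$ for all $F$, where $\tau\geq1$, then $\Trel\leq\tau$. Moreover,
\begin{equation}\label{eq:tint}
\tint(f)=\frac12+\frac{\mathcal{R}(\E[f\mid\Pi])}{\Var f}.
\end{equation}

We bound $\mathcal{R}$ by constructing flows. Let $w$ be a bounded predictable process, called the \emph{input}. We maintain a vector $a=(a_x)$, which is reset to zero at each new root and evolves by
\begin{equation}\label{eq:flow}
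\frac{da_{x_t}}{dt}=u,\qquad u=w+z,\qquad z=\frac{\Cov_h(a\cdot\sigma,\s\sigma_{x_t})}{\rho}.
\end{equation}
The other coordinates of $a$ stay constant, and $a\cdot\sigma=\sum_{x\in W\setminus A}a_x\sigma_x$. We call $u$ the \emph{flow} and $z$ the \emph{feedback} generated by $w$. Both are linear in $w$, and both are bounded by Gr\"onwall's inequality. Since spin covariances are nonnegative, $w\geq0$ implies $a,z\geq0$.

\begin{lemma}\label{lem:flow}
Let $F$ be a function of $\Pi$ and use any scanning rule. The flow $u$ generated by $|b|$ satisfies
\[
\mathcal{R}(F)\leq\|u\|_2^2\qquad\text{and}\qquad \|u\|_1\leq\sqrt{2\cV\Var F}.
\]
\end{lemma}

The first bound is an instance of Thomson's principle. Revealing a measure gradually in order to prove a functional inequality is the localization method \cite{CE}, which was applied to SW in \cite{CJMYZ}. Equation \eqref{eq:flow} is a Poisson analogue of the parallel coupling of Klartag and Lehec \cite{KL}. Our main task is to control the feedback, which a priori could grow exponentially.

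\subsection{Rounds and the Shadow Exploration}

We divide the exploration of a cluster into \emph{rounds}. A round starts at some state and has a bounded input $w\geq0$ and an \emph{amplitude} $\theta>0$. During the round, part of the unscanned length is set aside as a \emph{reserve} $r=(r_x)$, initially zero. Put
\[
h'=h-r,\qquad \rho'=1+\langle\sigma_{x_t}\rangle_{h'} .
\]
We always scan the first vertex $x$ with $h'_x>0$, and increase its reserve according to
\begin{equation}\label{eq:reserve}
\frac{dr_{x_t}}{dt}=v,\qquad (1+v)\rho'=(1+\theta w)\rho .
\end{equation}
Note that $v\geq0$, since $\rho'\leq\rho$ as long as $r\geq0$. The round ends when $h'=0$, at which time $h=r$. One should think of $h'$ as the state of a \emph{shadow} exploration, which sees the same joins but uses up its edges at speed $1+v$.

In the next two lemmas, expectations and norms are conditional on the history at the start of the round, and $w$ is zero outside the round.

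\begin{lemma}\label{lem:cubic}
However the cluster is scanned after the round, the feedback $z$ generated by $w$ satisfies
\[
\|z\|_3^3\leq\frac{24}{\theta}\,\|w\|_2^2 .
\]
The norm on the left includes all times until the cluster is complete.
\end{lemma}

\begin{lemma}\label{lem:progress}
Let $m$ and $m_+$ be the expected numbers of remaining joins at the start and at the end of the round. If $\E m_+>m/2$, then $\theta^2\|w\|_2^2\geq m/(8M)$.
\end{lemma}

\subsection{Proof Sketches}

{\bf The third moment:} In the critical mean-field model, one expects the flow for the slowest observable to have size $n^{-1/4}$ at each of the $n^{3/4}$ vertices of the largest cluster. Its squares then sum to $n^{1/4}$, while its cubes sum to a constant. Lemma~\ref{lem:cubic} says that the bound on the cubes is the feature that holds on every graph.

To prove it, we use concavity of the magnetization to dominate the feedback by the growth of the reserve. When the shadow finishes, its remaining spins are symmetric, so they cannot distinguish a reserve $r$ from a reserve $-r$. The Poisson likelihood of the points does distinguish them, at third order. This is in the spirit of the duality between supercritical and subcritical random graphs.

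\medskip\noindent
{\bf Bound by the magnetization:} A large amplitude improves Lemma~\ref{lem:cubic} but ends the round early. We choose it so that a round finds a constant fraction of the remaining cluster. Lemma~\ref{lem:progress} and H\"older's inequality then show that one round costs a factor $M^{1/3}$. Since the expected remaining size decays geometrically, the feedbacks of different rounds are almost orthogonal. See Section~\ref{sec:mag}.

\medskip\noindent
{\bf Bound by the energy:} For bounded $F$ we use a constant amplitude, and only $O(\log n)$ rounds per cluster matter. This bounds $\|u\|_3$. Interpolating with the bound on $\|u\|_1$ in Lemma~\ref{lem:flow} produces the fourth root. See Section~\ref{sec:energy}.

\section{Correlation Inequalities}\label{sec:ineq}

We use the following known facts.

\begin{lemma}\label{lem:ineq}
Every finite ferromagnetic Ising model satisfies the following.
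\begin{enumerate}
\item\label{it:gks} \emph{(Griffiths and FKG; see \cite[Chapter 3]{FV}.)} For $h\geq0$, the quantities $\langle\sigma_x\rangle_h$ and $\langle\sigma_x\sigma_y\rangle_h$ are nonnegative and nondecreasing in the couplings and fields, and $\Cov_h(\sigma_x,\sigma_y)\geq0$.
\item\label{it:ghs} \emph{(GHS \cite{GHS}.)} For $h\geq0$, the joint third cumulant of any three spins, not necessarily distinct, is at most zero.
\item\label{it:dss} \emph{(Ding, Song and Sun \cite{DSS}.)} For every real field $g$, with no condition on its signs, $\Cov_g(\sigma_x,\sigma_y)\leq\langle\sigma_x\sigma_y\rangle_0$.
\item\label{it:ly} \emph{(Lee-Yang; see \cite{Newman}.)} For $r\geq0$ there are $c_j\geq0$ with $\sum_jc_j<\infty$ such that $\langle e^{s\,r\cdot\sigma}\rangle_0=\prod_j(1+c_js^2)$ for all $s$.
\end{enumerate}
\end{lemma}

For a vector $a$ we write
\[
T_h(a)=-\big\langle(a\cdot\sigma-\langle a\cdot\sigma\rangle_h)^3\big\rangle_h .
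\]
By GHS, if $h\geq0$ then $T_h$ is a cubic form with nonnegative coefficients. By symmetry, $T_0=0$.

\begin{lemma}\label{lem:ly}
Let $r\geq0$ and $\psi(s)=\log\langle e^{s\,r\cdot\sigma}\rangle_0$. Then $0\leq T_r(r)\leq32\,\big(4\psi(1/2)-\psi(1)\big)$.
\end{lemma}

\begin{proof}
By Part~\ref{it:ly} of Lemma~\ref{lem:ineq},
\[
T_r(r)=-\psi'''(1)=\sum_j\frac{4c_j^2(3-c_j)}{(1+c_j)^3}\leq12\sum_j\frac{c_j^2}{(1+c_j)^2}.
\]
On the other hand, for $c\geq0$,
\[
4\log(1+c/4)-\log(1+c)=\int_0^c\frac{3s/4}{(1+s)(1+s/4)}\,ds\geq\frac34\int_0^c\frac{s\,ds}{(1+s)^3}=\frac38\,\frac{c^2}{(1+c)^2}.
\]
Summing this over $c=c_j$ gives the lemma.
\end{proof}

\section{Flows: Proof of Lemma~\ref{lem:flow}}\label{sec:flow}

Let $w$ be any input and let $u$ be its flow. Define
\[
U_t=\int_0^tu\,\big(dN-(1+\sigma_{x_s})\,ds\big),\qquad Y_t=\int_0^tw\,(dN-\rho\,ds).
\]
The process $U_t$ is a martingale even when the spins are known from the start. Hence its final value $U$ satisfies
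\begin{equation}\label{eq:U}
\E[U\mid\sigma]=0,\qquad \E U^2=\|u\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:UY}
Consider the exploration of one cluster, with $U_t$ and $Y_t$ started from zero at its beginning. Then
\begin{equation}\label{eq:UY}
U_t-Y_t=-\big(a\cdot\sigma-\langle a\cdot\sigma\rangle_h\big).
\end{equation}
\end{lemma}

\begin{proof}
All spins in $A$ equal $+1$, so $U_t+a\cdot\sigma$ is $\cF_t$-measurable. It is therefore enough to show that $Y_t=\E[U_t\mid\cF_t]$. Both sides are $\cF_t$-martingales of finite variation which jump only at joins. When $x$ joins, the right side jumps by
\[
u-\big(\langle a\cdot\sigma\mid\sigma_x=1\rangle_h-\langle a\cdot\sigma\rangle_h\big)=u-z=w,
\]
and so does the left side. Their difference is a continuous martingale of finite variation starting at zero, so it vanishes.
\end{proof}

We are now ready to prove Lemma~\ref{lem:flow}.

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
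When a cluster is complete, $h=0$ and the right side of \eqref{eq:UY} is $-a\cdot\sigma$. This is a linear combination of spins of other clusters, taken relative to the root. It has mean zero given all the points and coins. Summing over the clusters, the final values satisfy
\begin{equation}\label{eq:cond}
\E[U\mid\text{points and coins}]=Y .
\end{equation}

Assume $\E F=0$, and first take the signed input $w=b$. Then $Y=F$ by \eqref{eq:b}. Let $F'=(I-Q)^{-1}F$, and note that $\E\Var(F'\mid\sigma)=\E[F'(I-Q)F']=\mathcal{R}(F)$. By \eqref{eq:U} and \eqref{eq:cond},
\[
\mathcal{R}(F)=\E[UF']=\E\big[U\,(F'-\E[F'\mid\sigma])\big]\leq(\E U^2)^{1/2}\,\mathcal{R}(F)^{1/2}.
\]
The flow generated by $b$ is bounded in absolute value by the flow generated by $|b|$. This proves the first bound.

Next take $w=|b|$, so that $u\geq0$ and $\E Y^2=\Var F$. Let $K$ be the total number of points on all edges. Given $\sigma$, it is Poisson with mean $\sum_eJ_e+H(\sigma)$. Thus
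\[
\Var K\leq2\sum_eJ_e+\Var H\leq2\cV.
\]
The variable $K-\E[K\mid\sigma]$ is the sum of $\int(dN-(1+\sigma_{x_t})dt)$ and a contribution from the parts of the edges that are never scanned. The latter has mean zero given $\sigma$ and the entire history. The martingale isometry therefore gives $\E[UK]=\E\int u\rho\,dt=\|u\|_1$. By \eqref{eq:cond},
\[
\|u\|_1=\E[YK]\leq\sqrt{\Var F\,\Var K}.\qedhere
\]
\end{proof}

\section{Analysis of One Round}\label{sec:round}

\subsection{The feedback after the input stops}

Once the input is switched off, the third moment of the feedback can be computed exactly.

\begin{lemma}\label{lem:after}
Suppose that $w=0$ from a stopping time $S$ until the current cluster is complete. Then, for every scanning rule,
\[
\E\Big[\int_S z^3\rho\,dt\ \Big|\ \cF_S\Big]=\frac12\,T_h(a).
\]
Here the integral runs until the cluster is complete, and $h,a$ are taken at time $S$.
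\end{lemma}

\begin{proof}
Let $Z_t$ be the common value of the two sides of \eqref{eq:UY}, so that $\E[Z_t^3\mid\cF_t]=T_h(a)$ at all times. After $S$, the process $Y_t$ is constant and $u=z$. Hence $dZ=z\,(dN-(1+\sigma_{x_t})dt)$. Given the spins, the drift of $Z^3$ is
\[
(1+\sigma_{x_t})(3Zz^2+z^3).
\]
By \eqref{eq:UY} and \eqref{eq:flow}, we have $\E[(1+\sigma_{x_t})Z\mid\cF_t]=-\rho z$. The drift given $\cF_t$ is therefore $-2\rho z^3$. The lemma follows because $T_0=0$.
\end{proof}

\subsection{The law of the shadow}

Fix the starting state of a round. Introduce the shadow time $t'$ and the reserved fraction $p\in[0,1)$ by
\[
dt'=(1+v)\,dt,\qquad p=\frac{v}{1+v}.
\]
In shadow time, $h'_{x_t}$ decreases at rate $1$ and $r_{x_t}$ increases at rate $p$. The choice of $x_t$, the value of $p$ and the end of the round are all determined by the past joins and their times.

For $s\in[-1,1]$, define a law $\mathbb{P}_s$ on histories of the round as follows. Draw the spins from their conditional distribution at the starting state, and let joins occur at rate $(1-sp)(1+\sigma_{x_t})$ in shadow time. Two values of $s$ are special.
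\begin{itemize}
\item Since $dt=(1-p)dt'$, the law $\mathbb{P}_1$ is the true law of the round.
\item Under $\mathbb{P}_0$, the process $(A,h')$ is an ordinary exploration from the starting state, run until the cluster is complete. In particular, at its end the remaining spins have zero field.
\end{itemize}

Let $D$ be the relative entropy of $\mathbb{P}_1$ with respect to $\mathbb{P}_0$. Given the history, the join rates of these laws in the time $t$ are $\rho$ and $(1+v)\rho'=(1+\theta w)\rho$. Hence
\begin{equation}\label{eq:D}
D=\E\int\big(\theta w-\log(1+\theta w)\big)\rho\,dt\leq\frac{\theta^2}{2}\|w\|_2^2 .
\end{equation}
Here and below, $\E$ refers to the true law.

\begin{lemma}\label{lem:dual}
Let $r$ be the reserve at the end of the round. Then
\[
\frac14\,\E\sum_{\text{joins in the round}}p^3+\frac1{32}\,\E\,T_r(r)\leq3D .
\]
\end{lemma}

\begin{proof}
Given the spins, the likelihood ratio of the parameter $s$ to the parameter $0$ is
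\[
\prod_{\text{joins}}(1-sp)\,\exp\Big(s\int p\,(1+\sigma_{x_t})\,dt'\Big).
\]
The integral equals $\xi+r\cdot\sigma$, where $\xi$ is determined by the history and $r\cdot\sigma$ is summed over the vertices that have not joined. Under $\mathbb{P}_0$ their spins have zero field. Averaging over them gives
\[
\ell(s):=\log\frac{d\mathbb{P}_s}{d\mathbb{P}_0}=\sum_{\text{joins}}\log(1-sp)+s\xi+\psi(s),
\]
with $\psi$ as in Lemma~\ref{lem:ly}. Since relative entropy is nonnegative, $\E\ell(s)\leq\E\ell(1)=D$ for all $s$. Therefore
\[
\E\big[3\ell(1/2)+\ell(-1/2)-\ell(1)\big]\leq3D .
\]
We evaluate the expression in brackets. The terms containing $\xi$ cancel. Since $\psi$ is even, it contributes $4\psi(1/2)-\psi(1)$, which is at least $T_r(r)/32$ by Lemma~\ref{lem:ly}. Each join contributes
\[
3\log(1-p/2)+\log(1+p/2)-\log(1-p)=\sum_{j\geq3}\big(1-3\cdot2^{-j}-(-2)^{-j}\big)\frac{p^j}{j}\geq\frac{p^3}{4}.\qedhere
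\]
\end{proof}

\subsection{The third moment: Proof of Lemma~\ref{lem:cubic}}

\begin{proof}[Proof of Lemma~\ref{lem:cubic}]
During the round, $h'\geq0$ and $r\geq0$. By GHS, the function $s\mapsto\langle\sigma_{x_t}\rangle_{h'+sr}$ is concave on $[0,1]$. Its derivative at $s=1$ is thus at most its total increase:
\begin{equation}\label{eq:concave}
\Cov_h(r\cdot\sigma,\sigma_{x_t})\leq\rho-\rho' .
\end{equation}
From \eqref{eq:reserve} and $\rho'\leq\rho$ we obtain
\begin{equation}\label{eq:vp}
v\geq\theta w+\frac{\rho-\rho'}{\rho},\qquad p=1-\frac{\rho'}{(1+\theta w)\rho}\geq\frac{\rho-\rho'}{\rho}.
\end{equation}
Combining \eqref{eq:flow}, \eqref{eq:concave} and \eqref{eq:vp},
\[
\frac{d}{dt}(r-\theta a)_{x_t}\geq\frac{\Cov_h\big((r-\theta a)\cdot\sigma,\sigma_{x_t}\big)}{\rho}.
\]
This linear differential inequality has nonnegative coefficients and zero initial data. Hence $0\leq\theta a\leq r$ throughout the round. Using \eqref{eq:concave} and \eqref{eq:vp} again, we get $0\leq\theta z\leq p$ throughout the round.

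At the end of the round $h=r$, so $\theta^3T_h(a)\leq T_r(r)$. By Lemmas~\ref{lem:after} and~\ref{lem:dual},
\[
\theta^3\|z\|_3^3\leq\E\sum_{\text{joins in the round}}p^3+\frac12\,\E\,T_r(r)\leq48D .
\]
The lemma now follows from \eqref{eq:D}.
\end{proof}

\subsection{Progress: Proof of Lemma~\ref{lem:progress}}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Let $X$ be the number of joins in the round, and write $\E_0$ for expectation under $\mathbb{P}_0$. Then $\E_0X=m$ and $\E X=m-\E m_+$. We claim that
\begin{equation}\label{eq:mgf}
\log\E_0\,e^{-\lambda(X-m)}\leq\lambda^2mM\qquad\text{for all }\lambda\geq0 .
\end{equation}
Assuming this, the variational formula for relative entropy gives
\[
D\geq\lambda\,\E m_+-\lambda^2mM .
\]
If $\E m_+>m/2$, the choice $\lambda=1/(4M)$ yields $D\geq m/(16M)$, and \eqref{eq:D} finishes the proof.

It remains to show \eqref{eq:mgf}. Let $\Sigma$ be the sum of the spins in $W\setminus A$ at the starting state, so that $\E_0\Sigma=m$. By Parts~\ref{it:gks} and~\ref{it:dss} of Lemma~\ref{lem:ineq}, the variance of $\Sigma$ is at most $M^2$ under every real external field. Under $\mathbb{P}_0$, the variable $\Sigma-X$ is symmetric given the history.

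\textbf{Case I.} $m\geq M$. The second derivative of $\log\E_0e^{-\lambda\Sigma}$ is the variance of $\Sigma$ in a shifted field. So Jensen's inequality gives
\[
\log\E_0e^{-\lambda(X-m)}\leq\log\E_0e^{-\lambda(\Sigma-m)}\leq\lambda^2M^2/2\leq\lambda^2mM .
\]

\textbf{Case II.} $m<M$. By the symmetry of $\Sigma-X$ and then by GHS,
\[
\E_0X^3\leq\E_0\Sigma^3\leq3mM^2+m^3\leq4mM^2 .
\]
Thus $\E_0X^2\leq(m\,\E_0X^3)^{1/2}\leq2mM$. Since $X\geq0$, we have $\E_0e^{-\lambda X}\leq1-\lambda m+\lambda^2mM$, which implies \eqref{eq:mgf}.
\end{proof}

\section{Upper Bound in Terms of the Magnetization}\label{sec:mag}

In this section we prove Theorem~\ref{thm:main}. Fix a function $F$ of $\Pi$. Every round uses the input $|b|$, which is a function of the state and the scanned vertex. We first choose the amplitude.

\begin{lemma}\label{lem:choose}
For every starting state with $m>0$ and every $\varepsilon>0$, there is a choice of amplitude, possibly using a fair coin, such that
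\[
\E m_+\leq\frac34\,m,\qquad m^{1/3}\|z\|_3^2\leq34\,M^{1/3}\|w\|_2^2+\varepsilon .
\]
The expectation and the norms are averaged over the coin.
\end{lemma}

\begin{proof}
Let $B_\theta$ be the value of $\|w\|_2^2$ for amplitude $\theta$. It is at most the conditional variance of $F$, so it is bounded uniformly in $\theta$. Call $\theta$ \emph{good} if $\E m_+\leq m/2$. By Lemma~\ref{lem:progress}, all sufficiently small $\theta$ are good.

If $2^j$ is good for every integer $j$, take $\theta=2^j$ with $j$ large. Lemma~\ref{lem:cubic} then gives $m^{1/3}\|z\|_3^2\leq\varepsilon$.

Otherwise there is a good $\theta$ such that $2\theta$ is not good. Use each of these with probability $1/2$. Since $\E m_+\leq m$ for every amplitude, the first claim holds. Put $B=(B_\theta+B_{2\theta})/2$. Lemma~\ref{lem:progress} applied to $2\theta$ gives $m/\theta^2\leq64MB$, while Lemma~\ref{lem:cubic} gives $\|z\|_3^3\leq24B/\theta$. Hence
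\[
m^{1/3}\|z\|_3^2\leq(24B)^{2/3}(m/\theta^2)^{1/3}\leq34\,M^{1/3}B .\qedhere
\]
\end{proof}

The state at the end of a round depends on the sequence of joins but not on their exact times. So only finitely many states can occur after a given number of rounds, and no issue of measurability arises in making these choices.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one cluster, and condition on the history before its exploration. Explore it in rounds $k=0,1,\dots$, choosing the amplitude of round $k$ by Lemma~\ref{lem:choose} with error $\varepsilon2^{-k}$. Let $m_k$ be the value of $m$ at the start of round $k$, and let $\E_k$ denote conditional expectation at that time. Then
\begin{equation}\label{eq:decay}
\E_k\,m_{k+j}\leq(3/4)^jm_k .
\end{equation}
In particular $m_k\to0$ almost surely. Since $\langle\sigma_x\rangle_h\geq\tanh h_x$, it follows that $h\to0$, so the rounds exhaust the exploration of the cluster.

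Let $I_k$ be the indicator of the time interval of round $k$, and let $z^k$ be the feedback generated by $w^k=|b|I_k$. The feedback generated by $|b|$ is $z=\sum_kz^k$, and $z^k$ vanishes before round $k$. By \eqref{eq:decay}, the $\E_k$-expected number of joins in round $k+j$ is at most $(3/4)^jm_k$. H\"older's inequality and Lemma~\ref{lem:choose} give
\begin{align*}
\E_k\int(z^k)^2I_{k+j}\,\rho\,dt
&\leq\Big(\E_k\int(z^k)^3\rho\,dt\Big)^{2/3}\big((3/4)^jm_k\big)^{1/3}\\
&\leq(3/4)^{j/3}\Big(34M^{1/3}\,\E_k\int(w^k)^2\rho\,dt+\varepsilon2^{-k}\Big).
\end{align*}
For fixed $j$, the processes $z^kI_{k+j}$ have disjoint supports. Therefore
\[
\|z\|_2\leq\sum_{j\geq0}\Big(\sum_{k\geq0}\|z^kI_{k+j}\|_2^2\Big)^{1/2}\leq\sum_{j\geq0}(3/4)^{j/6}\big(34M^{1/3}\|b\|_2^2+2\varepsilon\big)^{1/2}.
\]

We use this scanning rule for every cluster. Squared norms add over the clusters, there are at most $n$ clusters, and $M\geq1$. So the flow $u=|b|+z$ of the whole exploration satisfies
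\[
\|u\|_2^2\leq CM^{1/3}\Var F+Cn\varepsilon .
\]
Applying Lemma~\ref{lem:flow} and letting $\varepsilon\to0$, we get $\mathcal{R}(F)\leq CM^{1/3}\Var F$ for every $F$.
\end{proof}

\section{Upper Bound in Terms of the Energy}\label{sec:energy}

In this section we prove Theorem~\ref{thm:energy}. The main step is the following estimate for bounded functions.

\begin{lemma}\label{lem:bounded}
Let $F$ be a function of $\Pi$ with $|F|\leq1$. There is a scanning rule for which the flow $u$ generated by $|b|$ satisfies
\[
\|u\|_3^3\leq C\big(\log^2n\,\Var F+n^{-10}\big).
\]
\end{lemma}

\begin{proof}
Consider one cluster, and condition on the history before its exploration. We use the amplitude $\theta=10^{-4}$ in every round. Within a round, let $\Lambda$ be the likelihood ratio of $\mathbb{P}_0$ to $\mathbb{P}_1$ on the history so far. It starts at $1$ and satisfies
\[
d\Lambda=\theta w\,\Lambda_-\,(dN-\rho\,dt).
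\]
We take $w=|b|$ until $\Lambda$ first exceeds $1.005$, and $w=0$ afterwards. If this threshold is crossed, we say that the round is \emph{cut}, and we start the next round at once.

For the analysis, imagine instead that a cut round is run to its end with zero input. By Lemma~\ref{lem:after}, this does not change the third moment of its feedback. So, with $w^k$ the input of round $k$ and $z^k$ its feedback, Lemma~\ref{lem:cubic} still gives
\begin{equation}\label{eq:zk}
\|z^k\|_3^3\leq C\|w^k\|_2^2 .
\end{equation}

We next show that late rounds are negligible. Since $|b|\leq2$, we always have $\Lambda\leq1.01$. If $X$ is the number of joins in the imagined full round, then $m_k=\E_k[\Lambda X]\leq1.01\,\E_kX$. Thus the full round leaves at most $m_k/100$ further joins in expectation. It agrees with the actual round when there is no cut, so
\[
\E_k\big[m_{k+1}\mathbf{1}\{\text{no cut}\}\big]\leq m_k/100 .
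\]
Also $\E_k\int b^2\rho\,dt\leq1$, so the final value of $\Lambda$ satisfies $\E_k(\Lambda-1)^2\leq(1.01\,\theta)^2$. By Chebyshev's inequality, a cut has conditional probability at most $1/100$. Applying Cauchy-Schwarz on each of the two events, and using $\E_km_{k+1}\leq m_k$, we obtain
\[
\E_k\sqrt{m_{k+1}}\leq\tfrac1{10}\sqrt{m_k}+\tfrac1{10}\sqrt{m_k}=\tfrac15\sqrt{m_k}.
\]
As before, the rounds exhaust the cluster.

From the start of round $k$, the probability of any further join is at most $\min(1,m_k)\leq\sqrt{m_k}$. If there is none, the cluster is determined. Hence the value of $\E[F\mid\cF_t]$ at the completion of the cluster has conditional variance at most $4\sqrt{m_k}$, and
\[
\|w^k\|_2^2\leq4\,\E\sqrt{m_k}\leq4\cdot5^{-k}\sqrt n .
\]
Now sum the cube roots of \eqref{eq:zk}. For the first $O(\log n)$ rounds we use H\"older's inequality and $\sum_k\|w^k\|_2^2=\|b\|_2^2$. For the others we use the last display. This gives
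\[
\|z\|_3\leq\sum_k\|z^k\|_3\leq C\big((\log n)^{2/3}\|b\|_2^{2/3}+n^{-4}\big).
\]
Finally $\|b\|_3^3\leq2\|b\|_2^2$. Cubing and adding over the at most $n$ clusters proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
By Cauchy-Schwarz, $\|u\|_2^2\leq\|u\|_1^{1/2}\|u\|_3^{3/2}$. So Lemmas~\ref{lem:flow} and~\ref{lem:bounded} show that, for $|F|\leq1$,
\begin{equation}\label{eq:Rbounded}
\mathcal{R}(F)\leq C\cV^{1/4}\big((\Var F)^{3/4}\log n+n^{-5}\big).
\end{equation}

Now let $F$ satisfy $\E|F|^3\leq1$. Put $F_0=F\mathbf{1}\{|F|\leq1\}$ and $F_j=F\mathbf{1}\{2^{j-1}<|F|\leq2^j\}$ for $1\leq j\leq\log_2n$. Then $\E F_j^2\leq2^{1-j}$. Applying \eqref{eq:Rbounded} to $2^{-j}F_j$ gives
\[
\mathcal{R}(F_j)\leq C\cV^{1/4}\big(2^{-j/4}\log n+n^{-3}\big).
\]
The remainder $F_*=F-\sum_jF_j$ vanishes unless $|F|>n/2$. Hence $\E F_*^2\leq2/n$, and the bound of Section~\ref{sec:mag} with $M\leq n$ gives $\mathcal{R}(F_*)\leq C$. Since $\sqrt{\mathcal{R}}$ is a seminorm and $\cV\geq1$, we conclude that $\mathcal{R}(F)\leq C\cV^{1/4}\log n$.

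Given $f$, apply this to $F=\E[f-\E f\mid\Pi]/\|f-\E f\|_{L^3(\mu)}$, which has $\E|F|^3\leq1$ by Jensen's inequality. The theorem follows from \eqref{eq:tint}.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Relaxation times: Proof of Corollary~\ref{cor:gap}}

We need the following mean-field bound. The argument is standard, and we include it for completeness.

\begin{lemma}\label{lem:mf}
Under condition (a) or (b) of Corollary~\ref{cor:gap}, we have $M\leq Cn^{3/4}$.
\end{lemma}

\begin{proof}
Apply a uniform field $\eta>0$ and let $\varphi_x=\langle\sigma_x\rangle_\eta$. For an edge $e=\{x,y\}$ put $t_e=\tanh J_e$, and mark by a prime the expectations in $G-e$. Then
\[
\varphi_x=\frac{\varphi'_x+t_e\varphi'_y}{1+t_e\langle\sigma_x\sigma_y\rangle'_\eta}\leq\frac{\varphi'_x+t_e\varphi'_y}{1+t_e\varphi'_x\varphi'_y},
\]
that is,
\begin{equation}\label{eq:edge}
\atanh\varphi_x\leq\atanh\varphi'_x+\atanh(t_e\varphi'_y).
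\end{equation}

\textbf{Condition (a).} Here $t=\tanh\beta\leq1/(\Delta-1)\leq1/2$. Let $\varphi^*$ be the largest value of $\varphi_x$ over all spanning subgraphs of $G$ and all vertices $x$ of degree at most $\Delta-1$ in them. Delete the edges at the maximizing vertex one at a time. By \eqref{eq:edge},
\[
\atanh\varphi^*\leq\eta+(\Delta-1)\atanh(t\varphi^*).
\]
Comparing power series gives $(\varphi^*)^3\leq4\eta$. One further edge deletion shows that $\varphi_x\leq2\varphi^*$ for every vertex of $G$.

\textbf{Condition (b).} By convexity, $\atanh(t_e\varphi)\leq J_e\varphi$ for $0\leq\varphi\leq1$. So \eqref{eq:edge} and monotonicity in the couplings give $\varphi_x+\varphi_x^3/3\leq\eta+\sum_yJ_{xy}\varphi_y$. Multiplying by $\varphi_x$ and summing yields $\sum_x\varphi_x^4\leq3\eta\sum_x\varphi_x$. Hence the average of $\varphi_x$ is at most $(3\eta)^{1/3}$.

In both cases $\sum_x\varphi_x\leq4n\eta^{1/3}$. Integrating in $\eta$,
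\[
1+\eta^2M^2/2\leq\E_\mu e^{\eta\sum_x\sigma_x}\leq\exp(3n\eta^{4/3}).
\]
Taking $\eta=n^{-3/4}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Part~\ref{it:chi} follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:mf}, and Part~\ref{it:all} from $M\leq n$. For Part~\ref{it:box}, Griffiths' inequality bounds the two-point function of the box by that of $\mathbb{Z}^d$ at $\beta_c$. The latter is $O(|x-y|^{-1/4})$ for $d=2$ \cite{MW}, and $O_d(|x-y|^{2-d})$ for $d\geq3$ by the infrared bound (see \cite{DC}). Thus $M^2=O(L^{15/4})$ and $M^2=O_d(L^{d+2})$, respectively.
\end{proof}

\begin{remark}\label{rem:tight}
On the complete graph with $J_e=1/n$, both $M^2$ and the variance of $f=|\sum_x\sigma_x|$ have order $n^{3/2}$. The Dirichlet form of $f$ is at most the expected sum of the squared sizes of all clusters but the largest. Given $\sigma$, the random graph estimates collected in \cite[Section 4]{GSV} bound this expectation by $O(\min\{n^2/f,n^{4/3}\})$. Since $\mu(f\leq k)=O(k/n^{3/4})$ for $k\geq1$, the Dirichlet form is $O(n^{5/4}\log n)$. Hence $\Trel=\Omega(n^{1/4}/\log n)$, and the exponent in Theorem~\ref{thm:main} is optimal.
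\end{remark}

\subsection{Autocorrelation times: Proof of Corollary~\ref{cor:energy}}

\begin{proof}[Proof of Corollary~\ref{cor:energy}]
On the critical two-dimensional torus, $\Var_\mu(H)=O(L^2\log L)$ \cite{FF}. The first part now follows from Theorem~\ref{thm:energy}.

For the second part, let $\mu_s\propto e^{sH}$. We have $\frac{d}{ds}\E_{\mu_s}H=\Var_{\mu_s}(H)$ and $0\leq\E_{\mu_s}H\leq\sum_eJ_e$. Therefore
\[
\int_1^2\Var_{\mu_s}(sH)\,ds\leq4\sum_eJ_e=O(n).
\]
By Markov's inequality, the model with couplings $sJ_e$ has $\cV=O(n/\varepsilon)$ for all $s$ outside a set of measure at most $\varepsilon$. Theorem~\ref{thm:energy} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BD} R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for near critical Ising models. \emph{Comm. Pure Appl. Math.} 77, 2024.

\bibitem{BCC} A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. \v{S}tefankovi\v{c}, and E. Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. \emph{Electron. J. Probab.} 27, 2022.

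\bibitem{CJMYZ} X. Chen, Z. Ju, T. Miao, Y. Yin, and X. Zhang. Edge-tilting field dynamics: rapid mixing at the uniqueness threshold and optimal mixing for Swendsen-Wang dynamics. arXiv:2604.10525, 2026.

\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022.

\bibitem{CB} P. D. Coddington and C. F. Baillie. Empirical relations between static and dynamic exponents for Ising model cluster algorithms. \emph{Phys. Rev. Lett.} 68, 1992.

\bibitem{DSS} J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. \emph{Probab. Theory Related Fields} 186, 2023.

\bibitem{DC} H. Duminil-Copin. Lectures on the Ising and Potts models on the hypercubic lattice. arXiv:1707.00520, 2017.

\bibitem{FGZ} W. Feng, H. Guo, and Y. Zhang. An $\widetilde O(n^2)$-time sampler for zero-field ferromagnetic Ising models. arXiv:2609.26197, 2026.

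\bibitem{FF} A. E. Ferdinand and M. E. Fisher. Bounded and inhomogeneous Ising models. I. Specific-heat anomaly of a finite lattice. \emph{Phys. Rev.} 185, 1969.

\bibitem{FV} S. Friedli and Y. Velenik. \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press, 2017.

\bibitem{GSV} A. Galanis, D. \v{S}tefankovi\v{c}, and E. Vigoda. Swendsen-Wang algorithm on the mean-field Potts model. \emph{Random Structures Algorithms} 54, 2019. arXiv:1502.06593.

\bibitem{GHS} R. B. Griffiths, C. A. Hurst, and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.} 11, 1970.

\bibitem{GJ} H. Guo and M. Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. \emph{Ann. Appl. Probab.} 28, 2018.

\bibitem{KL} B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.

\bibitem{LS} X.-J. Li and A. D. Sokal. Rigorous lower bound on the dynamic critical exponents of the Swendsen-Wang algorithm. \emph{Phys. Rev. Lett.} 63, 1989.

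\bibitem{LNNP} Y. Long, A. Nachmias, W. Ning, and Y. Peres. A power law of order 1/4 for critical mean field Swendsen-Wang dynamics. \emph{Mem. Amer. Math. Soc.} 232, 2014.

\bibitem{LuS} E. Lubetzky and A. Sly. Critical Ising on the square lattice mixes in polynomial time. \emph{Comm. Math. Phys.} 313, 2012.

\bibitem{MW} B. M. McCoy and T. T. Wu. \emph{The Two-Dimensional Ising Model}. Harvard University Press, 1973.

\bibitem{Miao} T. Miao. Near-linear-time sampling of the ferromagnetic Ising model at the tree uniqueness threshold. arXiv:2611.04786, 2026.

\bibitem{Newman} C. M. Newman. Inequalities for Ising models and field theories which obey the Lee-Yang theorem. \emph{Comm. Math. Phys.} 41, 1975.

\bibitem{OS} G. Ossola and A. D. Sokal. Dynamic critical behavior of the Swendsen-Wang algorithm for the three-dimensional Ising model. \emph{Nuclear Phys. B} 691, 2004.

\bibitem{SW} R. H. Swendsen and J.-S. Wang. Nonuniversal critical dynamics in Monte Carlo simulations. \emph{Phys. Rev. Lett.} 58, 1987.

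\bibitem{Ullrich} M. Ullrich. Comparison of Swendsen-Wang and heat-bath dynamics. \emph{Random Structures Algorithms} 42, 2013.

\end{thebibliography}
\end{document}
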